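# The Two-Private-Key Capacity Region With Public Feedback Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter that knows the state of a broadcast channel wants to share a private key with each of two receivers. Each key must be hidden from the other receiver. We prove that no algorithm, given the finite alphabets and rational probabilities of the model, approximates the largest common rate of the two keys to within one bit. This holds even when the channel has no input and the eavesdropper sees only the public messages. One construction covers both a single round of public feedback and unlimited interactive discussion. Hence neither the feedback model of Bahrami, Bereyhi, Salehkalaibar and Aref nor the three-terminal model of Ye and Narayan has a finite-letter capacity formula with computably bounded auxiliary alphabets. The proof is a reduction from the undecidability theorem for subgroup tests.

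## I. Introduction

Shannon showed that perfect secrecy needs a shared key [1]. Maurer [2] and Ahlswede and Csiszár [3] showed how to distill one from correlated observations by public discussion. When the eavesdropper hears only the discussion, Csiszár and Narayan [4] found the capacity of a single key for any number of terminals, even if the key must be hidden from some cooperating terminals. Ye and Narayan then posed two problems with two keys and three terminals. The first asks for a common key and one private key [5], and was solved by Zhang, Lai, Liang and Wang [6]. The second asks for two private keys [7], and its bounds were shown to meet only in special cases. Khisti, Diggavi and Wornell [8] studied key agreement when the transmitter knows the channel state. Bahrami, Bereyhi, Salehkalaibar and Aref [9] extended this to two legitimate receivers, and gave an inner bound for two private keys with one round of public feedback.

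The question shared by [7] and [9] is how a center can divide secrecy between two users who follow the protocol but must not learn each other's key. We study it under two rules of communication:

- *One Round of Public Feedback*: each receiver sends one public message, and the transmitter sends none.
- *Unlimited Public Discussion*: all three terminals talk, for any number of rounds.

Under either rule, the largest rate of each key alone is a conditional mutual information [3]. We prove that the tradeoff between the two keys cannot be computed, even approximately, from the finite description of the model.

Undecidability is known for channels with memory [10] and for network coding with arbitrarily many nodes [11]. The closest results are recent. Quantum capacity is uncomputable [12], and so are capacities of relay, interference and Gaussian networks; see [13] and the work of Peng discussed there. Like [12], we start from the theorem of Bowen, Chapman, Lubotzky and Vidick on subgroup tests [14], [15]. Our setting differs in that communication is free and interactive, and no adversary has an observation outside the protocol. All restrictions on the terminals must therefore come from the conflict between the two keys.

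Section II defines the models, Section III states the results, and Section IV proves them.

## II. Problem Definition

All alphabets are finite, $\log$ has base two, and $h_2$ is the binary entropy function. We omit the superscript $n$ on sequences when no confusion can arise.

In [9], the transmitter knows an i.i.d. state $S^n$ and uses a channel $p(y_1,y_2,z|x,s)$. We take the input $X$ and the eavesdropper's output $Z$ to be constant. What remains is a *source* $p(s,y_1,y_2)$: the transmitter observes $S^n$, and receiver $j$ observes $Y_j^n$. Uncomputability in this case implies uncomputability in the general model.

After a public communication $F$, receiver $j$ forms a key $K_j\in[1:2^{nR_j}]$, and the transmitter forms estimates $\hat K_1,\hat K_2$.

**Definition 1.** A pair $(R_1,R_2)$ is achievable if there are protocols such that, for $j=1,2$,

$$\Pr\{K_j\ne\hat K_j\}\to0,\qquad H(K_j)\ge nR_j-o(n),$$
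$$I(K_j;Y_{3-j}^n,F)=o(n),\qquad I(K_1,K_2;F)=o(n).$$

### A. The Model With One Round of Public Feedback

Here $F=(\psi_1(Y_1^n),\psi_2(Y_2^n))$, and all operations are deterministic. The set of achievable pairs is $\mathcal C_1$.

### B. The Model With Unlimited Public Discussion

Here each terminal has independent private randomness. Each message may depend on the sender's observation, its randomness and all earlier messages. The set of achievable pairs is $\mathcal C_\infty$.

**Definition 2.** The equal-rate capacities are $C_1=\sup\{R:(R,R)\in\mathcal C_1\}$ and $C_\infty=\sup\{R:(R,R)\in\mathcal C_\infty\}$.

For these sources, the regions of [7] and of the feedback model of [9] both lie between $\mathcal C_1$ and $\mathcal C_\infty$.

## III. Main Results

### A. The Private Key Capacity Region

**Theorem 1 (Uncomputability).** From a Turing machine $\mathcal M$ one can compute a finite list of sources with rational probabilities, each with a rational threshold $\theta$, such that:

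1. if $\mathcal M$ halts, then $C_1\ge\theta+3$ for some source in the list;
2. otherwise, $C_\infty\le\theta$ for every source in the list.

Hence no algorithm returns a rational number in $[C_1-1,\,C_\infty+1]$ for every rational source.

*Proof:* See Section IV-A.

**Corollary 1.** No algorithm lists, for every rational source, rational upper bounds on $C_1$ whose infimum is at most $C_\infty+1$. In particular, no region between $\mathcal C_1$ and $\mathcal C_\infty$ has a finite-letter formula.

By a finite-letter formula we mean a union, possibly convexified, over auxiliary variables with computably bounded alphabets. The sets in the union are defined by finitely many non-strict rational linear inequalities in the rates and in the entropies of the auxiliaries and a computable number of source letters.

*Proof:* See Section IV-A.

*Remark 1:* The alphabets grow with $\mathcal M$. We do not exhibit a single source whose capacity is an uncomputable number. We make no claim about the sum capacity, or about the model of [9] without feedback.

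### B. An Auxiliary Coding Problem

**Definition 3.** An *instance* consists of independent variables $A\in\mathcal A$ and $D\in\mathcal D$, with $|\mathcal A|\ge2$, and three functions of $(A,D)$, namely $f,g\in\mathbb Z_{|\mathcal A|}$ and $w\in\{0,1\}$. Take $n$ independent copies. A *code* is a variable $V$ such that $(A^n,V)$ is independent of $D^n$. It is *deterministic* if it is a function of $A^n$. Its gain and violation are

$$\Gamma=\tfrac1n\big[H(A^n|D^n,f^n,V)-H(A^n|D^n,g^n,V)\big],\qquad \Lambda=\tfrac1nH(w^n|D^n,f^n,V).$$

Note that $n\Gamma=H(g|D,V)-H(f|D,V)$. Put $\alpha=\log|\mathcal A|$.

We turn an instance into a source. Fix integers $L\ge2\alpha$ and $b'\ge b\geq1$. Take the following uniform variables, independent of each other and of $(A,D)$:

$$J\in[1:L],\qquad P=(P_1,\dots,P_L)\in\mathbb Z_{|\mathcal A|}^L,\qquad E\in\{0,1\}^b,\qquad G\in\{0,1\}^{b'}.$$

Pad $E$ with zeros to length $b'$. Put $G'=G\oplus wE$ and $\Omega=(D,J,G)$, and define

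$$S=(\Omega,E,P,f),\qquad Y_1=(D,J,G',g+P_J),\qquad Y_2=(A,E,P).\tag{1}$$

Let $r=b+(L-1)\alpha+H(f|D)$.

**Theorem 2 (Reduction).** One can compute $\delta_0\in(0,\frac12]$ from $(|\mathcal A|,|\mathcal D|,L)$, and then $b$ from any rational $\delta\in(0,\delta_0]$, so that the following hold for the source (1) and every $b'\ge b$.

1. Every deterministic code gives $(H(\Omega)-\Lambda,\ r+\Gamma)\in\mathcal C_1$.
2. If $(R_1,R_2)\in\mathcal C_\infty$, $R_1\ge H(\Omega)-\delta$ and $R_2\ge r$, then some code has $\Lambda\le\delta^{2/3}$ and $\Gamma\ge R_2-r-1$.

*Proof:* See Section IV-B.

A nearly maximal first key forces the discussion to be almost independent of $\Omega$. In effect, only receiver 2 can talk. The term $wE$ then forces the transmitter to decode $w$, since otherwise one of the keys loses a rate proportional to $b$.

**Theorem 3 (Hard Instances).** From $\mathcal M$ one can compute an integer $s$, a rational $\eta_0>0$, and a finite list of instances, each with a computable threshold $\Gamma_0\ge0$. Their probabilities are rational. The law of $D$ depends on a rational parameter $\eta\in(0,\eta_0]$, but the alphabets do not. For every such $\eta$:

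1. if $\mathcal M$ halts, some instance has a deterministic code with $\Lambda\le s\eta^2$ and $\Gamma\ge\Gamma_0+4$;
2. otherwise, in every instance, each code with $\Lambda\le\eta^{5/4}$ has $\Gamma\le\Gamma_0$.

*Proof:* See Section IV-C.

The idea is that a code of large gain must link the $n$ time indices into a colored graph. This graph encodes permutations that nearly pass a given subgroup test.

## IV. Proofs

### A. Proof of Theorem 1 and Corollary 1

Take the instances of Theorem 3. For each, choose $L\ge2\alpha$ with $(L-1)\alpha\ge\log(L|\mathcal D|)$. Choose $\eta$ so small that $\delta=2s\eta^2$ satisfies $\delta\le\delta_0$ for all instances and $\delta^{2/3}\le\eta^{5/4}$. Take $b$ from Theorem 2. By the choice of $L$, we can compute $b'\ge b$ with

$$r+\Gamma_0+2\le H(\Omega)\le r+\Gamma_0+4 .$$

If $\mathcal M$ halts, the first parts of Theorems 2 and 3 give $C_1\ge H(\Omega)-\delta/2$ for some source.

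Suppose that $\mathcal M$ does not halt. If $R_1=R_2=H(\Omega)-\delta$ were achievable, Theorem 2 would give a code with $\Lambda\le\eta^{5/4}$ and $\Gamma\ge\Gamma_0+1-\delta$. This contradicts Theorem 3, so $C_\infty\le H(\Omega)-\delta$.

Grouping $\lceil10/\delta\rceil$ letters into one multiplies both capacities by that number. The gap becomes at least 5, and we can compute a rational $\theta$ as claimed. An approximation algorithm would then decide halting.

For Corollary 1, note that $\mathcal M$ fails to halt exactly when, for every source in its list, an upper bound below $\theta+2$ is eventually listed. This would make non-halting recursively enumerable. A finite-letter formula would supply such bounds: evaluate it on finer and finer grids of distributions, relaxing each inequality by the modulus of continuity of entropy. By compactness, the resulting upper bounds converge to the value of the formula. ∎

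### B. Proof of Theorem 2

For the first part, treat $n$ letters as one, and apply Slepian–Wolf coding and privacy amplification [16] to many such blocks. This is the double binning used in [9]. Rates below are per block, up to an arbitrarily small slack.

*Use of the Public Channel:* Receiver 2 sends a bin index of $V$ at rate $H(V|S)=H(V|D,f)$. Receiver 1 sends a bin index of $G'$ at rate $H(G'|S,V)\le n\Lambda$. The transmitter recovers $V$ and then $G'$.

*Secret Key Generation:* The key $K_1$ is a hash of $(D,J,G')$, which is independent of $Y_2$. It can therefore have rate $n(H(\Omega)-\Lambda)$.

The key $K_2$ is a hash of $(V,E,P)$. Since $I(V,E,P;Y_1)=n\alpha-H(g|D,V)$, it can have rate

$$H(V,E,P|Y_1)-H(V|D,f)=n\big(b+(L-1)\alpha\big)+H(g|D,V)+I(V;f|D)=n(r+\Gamma).$$

Joint secrecy follows from $I(K_1,K_2;F)\le I(K_1;F)+I(K_2;Y_1,F)$.

*Basic Converse Bounds:* For the second part, write $\lesssim$ and $\gtrsim$ for inequalities up to $o(n)$. The probability of a transcript is a product of three factors, each depending on one terminal's observation and randomness. Thus, given the source and $F$, the private random variables are independent, and the law of each depends only on $F$ and its owner's observation. Fano's inequality now gives

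$$H(K_j|Y_j,F)=o(n),\qquad H(K_j|S,F)=o(n).\tag{2}$$

Since $Y_1$ is a function of $(\Omega,Y_2)$, we have $nR_1\lesssim H(K_1|Y_2,F)\lesssim H(\Omega^n|Y_2,F)$. Hence

$$I(\Omega^n;Y_2,F,K_2)\lesssim n\delta.\tag{3}$$

Put $V=(F,K_2,E,P)$. This is not yet a code, because it may depend slightly on $D$.

*The Transmitter Must Decode $w$:* One letter of $Y_1$ has entropy $H(\Omega)+\alpha$. By (2) and secrecy,

$$H(G'|K_1,F)\le H(Y_1|F)-I(K_1;Y_1|F)\lesssim n(\alpha+\delta).$$

Also

$$nr\lesssim H(K_2|Y_1,F)\lesssim H(K_2|K_1,F)\lesssim H(Y_2|K_1,F)\le H(E|K_1,F)+n(L+1)\alpha,$$

so $H(E|K_1,F)\gtrsim n(b-2\alpha)$.

Let $(\hat G',\hat w)$ be a conditionally independent copy of $(G',w)$ given $(S,F,K_1)$. Let $\Delta$ be the expected Hamming distance between $w$ and $\hat w$. Wherever $w_i\ne\hat w_i$, we have $E_i=G_i'\oplus\hat G_i'$. Therefore

$$H(E|K_1,F)\le2H(G',w|K_1,F)+b(n-\Delta).$$

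For large $n$ this gives $\Delta/n\le(4\alpha+4)/b$. Choose $b$ so that the right side is at most $1/2$ and has binary entropy at most $\delta$. Then

$$H(w|S,F,K_1)=H(w|S,F,K_1,\hat w)\le H(w\oplus\hat w)\le n\delta.$$

We remove $K_1$ from the conditioning by (2), and $(J,G)$ by (3), to get

$$H(w|D,f,V)\lesssim2n\delta.\tag{4}$$

*Rate of the Second Key:* By (2) and secrecy,

$$nR_2\lesssim I(K_2;S|F)-I(K_2;Y_1|F)\le\big[H(S|F)-H(Y_1|F)\big]+\big[H(Y_1|V)-H(S|V)\big].$$

The second step uses that $(E,P)$ is part of $S$. By (3), the second bracket is $\lesssim H(g|D,V)-H(f|D,V)+n\delta$. For the first bracket, expand $Y_1$ in the order $(D,J)$, $g+P_J$, $G'$. This gives

$$H(Y_1|F)\ge H(\Omega^n|Y_2,F)+H(P_J|D,J,A,F),$$

while

$$H(S|F)\le H(P|F)+n\big(H(\Omega)+r-(L-1)\alpha\big).$$

Marton's inequality [17] says that a law at divergence $d$ nats from a product law on $n$ letters can be coupled to it with expected Hamming distance at most $\sqrt{nd/2}$. By (3), there is thus a copy $(\tilde D,\tilde J)$ of $(D,J)$ that is independent of $(Y_2,F,K_2)$ and lies at expected distance at most $n\sqrt\delta$.

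Tildes will denote quantities computed with this copy. Passing to it changes each of $H(f|D,V)$, $H(g|D,V)$ and $H(P_J|D,J,A,F)$ by at most $n\zeta$, where, for $\delta\le1/4$,

$$\zeta=2h_2(\sqrt\delta)+2\sqrt\delta\log(L|\mathcal D||\mathcal A|).$$

The $L$ cyclic shifts of $\tilde J$ have the same law and together select all of $P$. Hence

$$H(P_{\tilde J}|\tilde D,\tilde J,A,F)\ge\tfrac1LH(P|A,F)\ge\tfrac1L\big(H(P|F)-n\alpha\big).$$

Combining these bounds with $H(P|F)\le nL\alpha$ gives

$$R_2\le r+\tilde\Gamma+2\delta+3\zeta+\alpha/L+o(1),\tag{5}$$

where $\tilde\Gamma$ is the gain of $V$ under $\tilde D$.

*Transfer of the Decoding Constraint:* A loss of order $\sqrt\delta$ in (4) would be too large. We use instead a smoothing inequality, in the spirit of the reverse hypercontractivity method of [18].

Put $u=\delta^{1/4}$ and $p=u/(2\ln(1/\delta))\le u$. Let $\Xi$ contain each index independently with probability $u$. Define a random measure $\kappa=\bigotimes_i\kappa_i$ on $\mathcal D^n$ as follows. For $i\in\Xi$, let $\kappa_i=p_D$. Otherwise, let $\kappa_i$ be $\delta p_D$ plus a unit mass at $\tilde D_i$.

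**Lemma 1.** Every $\varphi:\mathcal D^n\to[0,\infty)$ satisfies $\mathbb E\ln\int\varphi\,d\kappa\ge\frac1p\ln\mathbb E\varphi(\tilde D)^p$.

*Proof:* By a limit we may assume $\varphi>0$. First let $n=1$ and $\mathbb E\varphi=1$. For $x>0$,

$$\frac{x^p-1}p\le u(x-1)+(1-u)\ln\max(x,\delta).$$

Indeed, the right side minus the left vanishes at 1 and decreases on $(0,\delta)$. On $(\delta,\infty)$, its derivative has the sign of $ux+1-u-x^p$. This is nonnegative for $x\ge1$, since $p\le u$. It is nonpositive on $[\delta,1]$ by convexity, since $\delta^p=e^{-u/2}\ge1-u+u\delta$. Substitute $x=\varphi$, take expectations, and use $\ln y\le y-1$.

For general $n$, apply this to the first coordinate. The map $\psi\mapsto\frac1p\ln\mathbb Ee^{p\psi}$ is convex and increasing. Jensen's inequality moves the expectation over the other coordinates inside it, and induction finishes the proof. ∎

Let $Q$ be the original conditional law of $w$ given $(D,f,V)$. For fixed $(A,V)$, put $\varphi(d)=Q\big(w(A,d)\,|\,d,f(A,d),V\big)$. Let $V'=(V,\Xi,A_\Xi)$, which is a code under $\tilde D$.

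An observer of $(\tilde D,\tilde f,V')$ can guess $\tilde w$ as follows.

- On $\Xi$, it redraws the state.
- At each other index, it keeps the state with probability $1/(1+\delta|\mathcal A|)$. Otherwise it redraws the state and guesses $A_i$ uniformly.
- It recomputes $f$ at the redrawn indices and samples from $Q$.
- It outputs the sample at the kept indices. Elsewhere it computes $\tilde w_i$ from the known or guessed letter.

The guess is correct with probability at least $(1+\delta|\mathcal A|)^{-n}\int\varphi\,d\kappa$. Entropy is at most cross-entropy, so Lemma 1 and the Gibbs variational inequality give

$$H(\tilde w|\tilde D,\tilde f,V')\le H(w|D,f,V)+\tfrac1pI(D;A,V)+n\log(1+\delta|\mathcal A|).$$

By (3) and (4), the violation of $V'$ is at most $2\delta+2\delta^{3/4}\ln(1/\delta)+2\delta|\mathcal A|+o(1)$. Its gain is at least $\tilde\Gamma-u\alpha$. Since $\alpha/L\le1/2$, these bounds and (5) prove the second part for a computable $\delta_0$ and large $n$. ∎

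### C. Proof of Theorem 3

We use the following form of [14, Theorems 7.3 and 7.4] and [15, Theorem 2.31]. The challenges of the subgroup test are combined into one condition.

**Proposition 1.** From $\mathcal M$ one can compute a finitely generated free group, a ball $\mathcal W$ of positive radius around its identity $1$, a family $\mathcal B$ of subsets of $\mathcal W$, and a rational $\gamma_0>0$, with the following property. Call a point $x$ of a finite action *accepted* if $\{u\in\mathcal W:ux=x\}\in\mathcal B$. If $\mathcal M$ halts, some finite action has all its points accepted. Otherwise, in every finite action, a fraction at least $\gamma_0$ of the points is not accepted.

From now on, the constants in $O(\cdot)$ are computable from $\mathcal M$ alone.

#### 1) Colored Structures

Vertices lie in layers $0,1,2$. The *edge colors* are $(01,u)$, $(12,u)$ and $(02,u,\chi)$, where $u\in\mathcal W$ and $\chi\in[1:2|\mathcal W|+1]$. The first entry names the two layers that the color joins. A *triangle color* is a triple of edge colors, one for each pair of layers. Number all the colors $1,\dots,s$.

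A *type* consists of a layer and a set of colors. If it has a triangle color, it must have the two edge colors of that triangle which touch its layer. The allowed types are:

- *Layer 0.* The edge colors are all $(01,u)$ and one $(02,u,\chi_u)$ for each $u$, where $\{u:\chi_u=\chi_1\}\in\mathcal B$. The triangle colors are all $\big((01,u),(12,v),(02,z,\chi_z)\big)$ such that either $z=vu$, or $\chi_u=\chi_1$ and $v=z=1$.
- *Layer 1.* The edge colors are all $(01,u)$ and $(12,u)$. The triangle colors are arbitrary.
- *Layer 2.* The edge colors are all $(12,u)$ and, for a single $\chi$, all $(02,u,\chi)$. The triangle colors are arbitrary.

A *structure* is a nonempty finite set of typed vertices with partially defined pointers $\nu_e(i)$, one for each edge color $e$ of each vertex $i$. A *slot* $(i,c)$ is a vertex together with one of its colors.

An edge slot $(i,e)$ is *proper* if $j=\nu_e(i)$ is defined, has color $e$, lies in the other layer of $e$, and satisfies $\nu_e(j)=i$.

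If both edge slots $(i,e),(i,e')$ of a triangle slot $(i,c)$ are proper, define $T(i,c)=\{i,\nu_e(i),\nu_{e'}(i)\}$. The triangle slot is *proper* if $T(i,c)$ is defined and $T(j,c)=T(i,c)$ for all $j\in T(i,c)$.

The *defect* of a structure is its number of improper slots per vertex.

**Lemma 2.** One can compute $\gamma>0$ with the following property. If $\mathcal M$ halts, some structure has defect zero. Otherwise, every structure has defect at least $\gamma$.

*Proof:* Suppose that all points of a finite action are accepted. Greedily choose labels $\chi(x)$ such that $\chi(ux)\ne\chi(x)$ whenever $u\in\mathcal W$ and $ux\ne x$. Put a copy of the point set in each layer. For each pair of layers, join $x$ in the lower layer to $ux$ in the upper one, using the label $\chi(ux)$ for the pair $02$. Every triangle required at a vertex of layer 0 closes. Give its color to its other two vertices. The defect is zero.

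Conversely, take a structure with $n$ vertices and defect $\epsilon$. Its proper edges give partial injections $\sigma_u^{01},\sigma_u^{12},\sigma_u^{02}$ between the layers. Their domains and ranges miss $O(\epsilon n)$ points. Add $O(\epsilon n)$ points and extend them to bijections. Identify the layers through $\sigma_1^{01}$ and $\sigma_1^{02}$.

Write $\approx$ for equality outside $O(\epsilon n)$ points. Proper triangles give $\sigma_v^{12}\sigma_u^{01}\approx\sigma_{vu}^{02}$ whenever $u,v,vu\in\mathcal W$. Taking $u$ or $v$ equal to 1 shows that $\sigma_u^{01}\approx\sigma_u^{12}\approx\sigma_u^{02}$. Let each generator $u$ act by $\sigma_u^{02}$. By induction on word length, every $u\in\mathcal W$ then acts as $\sigma_u^{02}$ up to $\approx$.

Outside $O(\epsilon n)$ points $x$, two implications now hold. If $\chi_u=\chi_1$, the corresponding triangle gives $ux=x$. If $\chi_u\ne\chi_1$, the vertices $\sigma_u^{02}x$ and $\sigma_1^{02}x$ have different labels, so $ux\ne x$. These points are accepted, and Proposition 1 applies. ∎

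#### 2) The Instances

Let $k$ be a large integer, fixed at the end. Put $N=k^{10}$ and $m=sk^{-6}\le1/2$, and choose a prime $q>N^k$.

A *tag* is a pair $(\beta,h)\in[1:N]\times[1:3]$, and $\beta$ is its *block*. We use the magic square

$$M=\begin{pmatrix}2&7&6\\9&5&1\\4&3&8\end{pmatrix}.$$

Its entries are distinct, and its rows and columns sum to 15.

For an edge color $e$, put $d_e=kN10^e$. To each pair of tags, listed with the lower layer first, attach

$$\mu_e\big((\beta,h),(\beta',h')\big)=d_e\,M(h,h')\,\mathbf 1[\beta=\beta']$$

vectors of $\mathsf A_e=\mathbb F_q^{45d_e}$. Use distinct Vandermonde vectors, so that any $45d_e$ of them are independent.

For a triangle color $c$, attach $\mu_c=2^c$ vectors to each triple of tags, one tag per layer. Let $\mathsf A_c$ be the space over $\mathbb F_q$ with all these vectors as a basis.

Consider a color $c$ from one of its layers. Let $\mathsf U_c(\tau)$ be the span of the vectors whose tag in that layer is $\tau$. Let $\mathsf L_c(v)$ be the span of those whose remaining tag, or pair of tags, is $v$. With the arguments of $\mu_c$ placed according to their layers,

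$$\dim\big(\mathsf U_c(\tau)\cap\mathsf L_c(v)\big)=\mu_c(\tau,v).\tag{6}$$

Moreover, any three spaces $\mathsf L_c(v)$ with distinct $v$ are linearly independent.

A letter $A$ consists of a type $t\sim\pi$ and independent uniform entries $A_c\in\mathsf A_c$ for the colors $c$ of $t$. There is one instance for each distribution $\pi$ whose denominator is $k^2$ times the number of types.

An *assignment* $\mathbf v$ gives a tag $v_e$ to each edge color of a type. It gives each triangle color $c$ the pair $v_c$ of tags of its two edge colors. Put $\mathsf L(\mathbf v)=\prod_c\mathsf L_c(v_c)$. Two letters of the same type are *compatible* if their difference lies in some $\mathsf L(\mathbf v)$, and *incompatible* otherwise.

**Lemma 3.** Pairwise compatible letters lie in one coset of some $\mathsf L(\mathbf v)$.

*Proof:* Translate so that the set contains 0. By the independence of any three spaces, all nonzero entries of color $c$ lie in a single $\mathsf L_c(v_c)$. Suppose that letters $y,z$ of the set have $y_c\ne0$ and $z_{c'}\ne0$. Then one of $y$, $z$, $y-z$ is nonzero in both colors. Hence $v_c$ and $v_{c'}$ come from a common assignment. The determined values thus agree pairwise on shared edge colors, so they extend to one assignment. ∎

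The state $D$ has four independent parts:

- a uniform tag $\tau$;
- an erasure flag of probability $m$;
- a test flag of probability $\eta$;
- a uniform ordered pair $(x,x')$ of incompatible letters.

Such pairs exist, because the $3N$ spaces $\mathsf L_e(v)$ are too small to cover $\mathsf A_e$.

Let $f^\circ$ consist of the type and all cosets $A_c+\mathsf U_c(\tau)$. Without a test, $f=f^\circ$ and $w=0$. In a test, $f$ reveals $A$ except that it merges $x$ with $x'$, and $w=\mathbf 1[A=x']$. The function $g$ reveals $A$, except that an erasure hides its edge entries. For each state we relabel the values of $f$ and $g$ by elements of $\mathbb Z_{|\mathcal A|}$.

Define

$$\omega_{\rm e}=\sum_t\pi(t)\sum_{\text{edge }e\in t}\frac{5d_e}{2N},\qquad\omega=\omega_{\rm e}+\sum_t\pi(t)\sum_{\text{triangle }c\in t}\frac{2^c}3,$$

and put $\Gamma_0=(\omega-k^{-1/2})\log q$. Choose $\eta_0$ with $\alpha|\mathcal A|^2\eta_0^{1/4}\le1$.

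#### 3) Codebook Generation

Suppose that $\mathcal M$ halts. Take a structure of defect zero, with type frequencies $\pi^*$. Some listed $\pi$ satisfies $\pi\ge(1-k^{-2})\pi^*$. With probability tending to one, all but $O(n/k^2)$ indices can then be divided into copies of the structure, using only their types. If this fails, set $V=A^n$.

Otherwise, let $V$ list the types, the leftover letters, and the differences between the entries belonging to each edge and each triangle. Given $V$, every edge or triangle of color $c$ carries one independent uniform unknown in $\mathsf A_c$.

The observation $f^\circ$ leaves $\mu_c$ dimensions of this unknown undetermined. The average is $5d_e/N$ for an edge and $2^c$ for a triangle. The observation $g$ leaves an unknown undetermined only if both ends of an edge are erased. This accounts for $O(m^2kN)=O(1/k)$ dimensions per index. The tests cost at most $\eta\alpha\le1$ bit per index. Hence, for large $n$,

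$$\Gamma\ge\big(\omega-O(1/k)\big)\log q,$$

which is at least $\Gamma_0+4$ when $k$ is large.

Suppose that $i$ is tested and none of its at most $s$ neighbors is. Their observations and $V$ confine $A_i$ to a coset of $\mathsf L(\mathbf v)$, where $v_e$ is the tag of $\nu_e(i)$. This coset cannot contain both members of an incompatible pair, so $w_i$ is determined. Thus $\Lambda\le s\eta^2$, which proves the first part.

#### 4) Local Decoders

For the second part, fix a code with $\Lambda\le\eta^{5/4}$ and $\Gamma>\Gamma_0$. We will build a structure of defect $O(k^{-1/3})$ on its $n$ indices.

Let $\Theta$ be the set of tested indices. Let $O_i$ consist of $V$, all types, $\Theta\setminus\{i\}$, $A_{\Theta\setminus\{i\}}$ and $(\tau_j,f_j^\circ)_{j\ne i}$. Let $Q_i$ be the conditional law of $A_i$ given $O_i$. The chain rule and $h_2(y)\ge\min(y,1-y)$ give

$$n\Lambda\ge\sum_iH(w_i|D^n,f_i,O_i)\ge\frac\eta{|\mathcal A|^2}\sum_i\mathbb E\sum_{(x,x')}\min\{Q_i(x),Q_i(x')\},$$

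where the inner sum is over incompatible pairs.

Discard the less likely member of each such pair, breaking ties by a fixed order. The discarded probability is at most the inner sum. By Lemma 3, the remaining letters of the known type lie in one coset.

Put $V_1=(V,\text{types},\Theta,A_\Theta)$. The tag sequence $\tau$ is independent of $(A,V_1)$. For each $i$ we now have a decoder that reads $V_1$ and $(\tau_j,f_j^\circ)_{j\ne i}$, and outputs an assignment $\mathbf v$ and a coset of $\mathsf L(\mathbf v)$. For $i\in\Theta$, it outputs a fixed assignment and the coset through $A_i$. The expected number of indices whose coset misses $A_i$ is at most

$$n|\mathcal A|^2\eta^{1/4}\le n/\alpha.\tag{7}$$

For fixed $(A,V_1)$, denote the output $v_c$ of decoder $i$ by $\Phi_{i,c}(\tau)$. It does not depend on $\tau_i$.

#### 5) Exposing Predictable Values

Condition on $(A,V_1)$, and expose tags in $k^2$ stages. At each stage, every unexposed index $i$ selects $sk^2$ new blocks. Together with its earlier selections, these must include the block of every value that some edge output $\Phi_{i,e}$ takes with conditional probability above $k^{-2}$. If $\tau_i$ lies in a selected block, then $i$ becomes exposed and $\tau_i$ is revealed.

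After any number of stages, the unexposed tags are conditionally independent and uniform on their unselected blocks. The exposed set is independent of $(A,V_1)$. It contains each index independently, with a common probability at most $sk^4/N=m$.

The conditional laws $p_l^{i,e}$ of $\Phi_{i,e}$ after stage $l$ form a martingale of probability vectors. Its squared increments have total expectation at most 1. So there is a fixed $l\le k^2$ with

$$\mathbb E\sum_{i,e}\|p_l^{i,e}-p_{l-1}^{i,e}\|_2^2\le sn/k^2.$$

Stop after stage $l$, and let $\mathcal F$ be all the information at that point, including $(A,V_1)$. Every unexposed index has the same number $N'\ge N/2$ of unselected blocks. Call the tags in these blocks *allowed* at that index.

For an unexposed edge slot, let $\Psi_{i,e}=\Phi_{i,e}$ if this value is allowed at $i$, and $\Psi_{i,e}=*$ otherwise. Allowed values have probability at most $k^{-2}$ under $p_{l-1}^{i,e}$. Therefore

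$$\mathbb E\sum_{i,e}\sum_{v\ne*}\Pr\{\Psi_{i,e}=v\mid\mathcal F\}^2\le4sn/k^2.\tag{8}$$

Here and below, sums over slots include only unexposed indices.

Averaged over the allowed tags $\tau_i$, the dimension $\mu_e(\tau_i,v)$ equals $\lambda_e=5d_e/N'$ if $v$ is allowed, and zero otherwise. We have

$$k\le\lambda_e=O(k),\qquad\mathbb E\sum_{i,e}\lambda_e/2=n\omega_{\rm e}.$$

#### 6) Schedules

A *schedule* assigns, as a function of $\mathcal F$, a class in $\{-1,0,1\}$ to each pair of an unexposed index and an allowed tag. Order the unexposed indices by the class of $(i,\tau_i)$, and break ties by an independent uniform permutation.

Let $\tau'$ be a conditionally independent copy of $\tau$, given $\mathcal F$ and the realized classes. Let $\tau^{(i)}$ equal $\tau'$ on the indices preceding $i$, and $\tau$ elsewhere. For exposed $i$, put $\tau^{(i)}=\tau$. Define

$$\mathrm{cost}=\sum_{i,c}\mu_c\big(\tau_i,\Phi_{i,c}(\tau)\big)\,\mathbf 1\big[\Phi_{i,c}(\tau)=\Phi_{i,c}(\tau^{(i)})\big].$$

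**Lemma 4.** Every schedule satisfies $\mathbb E[\mathrm{cost}]\ge n\big(\omega-O(k^{-1/2})\big)$.

*Proof:* Revealing $A_\Theta$ shows that $H(A|D,f,V)\le H(A|\tau,f^\circ,V_1)+n$. We describe $A$ to an observer who knows $(\tau,f^\circ,V_1)$ and the independent permutation.

Given $\mathcal F$ and the classes, the tags are independent across indices. So $(A,V_1,\tau^{(i)})$ has the same law as $(A,V_1,\tau)$, and (7) also holds when decoder $i$ is run on $\tau^{(i)}$.

First describe the exposed set, the classes and $\tau'$. Also describe the indices where the decoder errs on $\tau$ or on $\tau^{(i)}$, together with their letters. This takes $O(n\log N)$ bits on average.

Now go through the unexposed indices in order. At $i$, the observer knows all preceding letters. It can therefore compute $f^\circ$ under $\tau^{(i)}$, and run decoder $i$ on both tag sequences. If the two outputs $v_c$ differ, the two cosets determine the entry of color $c$. Otherwise, by (6), the first coset and $f_i^\circ$ leave $\mu_c(\tau_i,v_c)$ dimensions to describe. The total is $\mathrm{cost}\cdot\log q$ bits.

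By (6) again, the triangle entries of the exposed indices take $O(mn\log q)$ bits on average. Only the edge entries of these indices remain. The exposed set is an independent erasure pattern of density at most $m$, so the remaining entropy is at most $H(A|D,g,V)$. Thus

$$n\Gamma\le\big(\mathbb E[\mathrm{cost}]+O(n/k)\big)\log q,$$

and the claim follows from $\Gamma>\Gamma_0$. ∎

We apply Lemma 4 three times.

#### 7) Each Edge Slot Follows One Index

Let $\Psi$ be a function of independent coordinates with finitely many values. Its vector of indicators has an orthogonal Efron–Stein decomposition [19], indexed by sets $I$ of coordinates. The squared norms $\hat a_I$ of the components sum to 1. If two inputs share the coordinates in $I_0$ and are otherwise independent, their outputs agree with probability $\sum_{I\subseteq I_0}\hat a_I$.

The next lemma is a many-valued analogue of the Friedgut–Kalai–Naor theorem [20].

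**Lemma 5.** Suppose that $\sum_j\hat a_{\{j\}}\ge1-\xi>0$. Then every value of $\Psi$ has probability at most $\sqrt\xi$. Moreover, $\Psi$ agrees with a function of one coordinate with probability at least $1-26\xi$.

*Proof:* The first claim follows from $\hat a_\emptyset\le\xi$.

Split the coordinates into two groups, and write the input as $(x,y)$. Let $a$ and $a'$ be the sums of $\hat a_{\{j\}}$ over the two groups. Take independent copies $x_1,x_2,x_3$ and $y_1,y_2,y_3$.

Consider the alternating sum of the indicator vectors over a $2\times2$ rectangle of inputs. Its mean squared norm is four times the weight of the sets $I$ that meet both groups, so it is at most $4\xi$. A nonzero sum has squared norm at least 2. Hence the sum is nonzero with probability at most $2\xi$.

Suppose that the sum vanishes on the three rectangles

$$\{x_1,x_2\}\times\{y_1,y_2\},\qquad\{x_1,x_2\}\times\{y_1,y_3\},\qquad\{x_1,x_3\}\times\{y_2,y_3\}.$$

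If $\Psi(x_1,y_1)\ne\Psi(x_2,y_1)$, the first two force $\Psi(x_1,y_2)=\Psi(x_1,y_3)$. The third then forces $\Psi(x_3,y_2)=\Psi(x_3,y_3)$.

The events $\Psi(x_1,y_1)\ne\Psi(x_2,y_1)$ and $\Psi(x_3,y_2)\ne\Psi(x_3,y_3)$ are independent, with probabilities at least $a$ and $a'$. Thus $aa'\le6\xi$. Averaging over a uniform split gives

$$(1-\xi)^2-\sum_j\hat a_{\{j\}}^2\le24\xi,$$

so some $\hat a_{\{j\}}$ is at least $1-26\xi$. Two inputs that share only coordinate $j$ give equal outputs with at least this probability. Fix the other coordinates of one input in the best way. ∎

Work conditionally on $\mathcal F$. For $\Psi_{i,e}$, let $a_I\le\hat a_I$ be the weights obtained by omitting the indicator of $*$. Put $\xi_{i,e}=1-\sum_ja_{\{j\}}$.

Use the schedule with a single class. Index $i$ precedes all of $I$ with probability $1/(|I|+1)$. So the expected cost of the edge slot is

$$\lambda_e\sum_I\frac{a_I}{|I|+1}\le\lambda_e\Big(\frac12+a_\emptyset-\frac{\xi_{i,e}}6\Big).$$

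The triangle slots cost $O(n)$ in total, and (8) bounds the sum of the terms $a_\emptyset$. Lemma 4 and the Cauchy–Schwarz inequality give

$$\mathbb E\sum_{i,e}\xi_{i,e}=O(n/k),\qquad\mathbb E\sum_{i,e}\sqrt{\xi_{i,e}}=O(nk^{-1/2}).\tag{9}$$

If $\xi_{i,e}<1$, Lemma 5 gives an unexposed index $\nu_e(i)\ne i$ and a function $\phi_{i,e}$ of its tag. Replace any value $*$ of this function by a tag allowed at $i$. Then, given $\mathcal F$,

$$\Pr\{\Phi_{i,e}(\tau)\ne\phi_{i,e}(\tau_{\nu_e(i)})\}\le27\sqrt{\xi_{i,e}},\qquad\max_v\Pr\{\phi_{i,e}(\tau_{\nu_e(i)})=v\}\le28\sqrt{\xi_{i,e}}.\tag{10}$$

Leave all other pointers undefined. Their expected number, including those at exposed indices, is $O(n/k)$. We now have a structure determined by $\mathcal F$.

#### 8) Most Edge Slots Are Proper

Call a pair of an unexposed index and an allowed tag a *node*. Define arc weights between nodes by

$$W\big((i,\sigma),(j,\sigma')\big)=\frac1{kN}\sum_{e:\,\nu_e(i)=j}\mu_e\big(\sigma,\phi_{i,e}(\sigma')\big).$$

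Each weight is an integer whose decimal digit at $10^e$ is zero or an entry of $M$. Put $B(x,y)=W(x,y)-W(y,x)$, and extend $B$ to sets of nodes by summation. Let $\|B\|$ be the maximum of $|B(X,Y)|$ over disjoint sets $X,Y$. We show that a large $\|B\|$ yields a cheap schedule. A similar link between orderings and the cut norm appears in [21].

*The Cost of a Schedule:* Fix an edge slot with $j=\nu_e(i)$. Its cost is

$$\mu_e\big(\tau_i,\phi_{i,e}(\tau_j)\big)\,\mathbf 1[i\text{ precedes }j],$$

unless the approximation in (10) fails at $\tau$ or $\tau^{(i)}$, or $\phi_{i,e}(\tau_j)=\phi_{i,e}(\tau_j')$. Since there are three classes, the last event has probability at most three times the largest atom in (10).

These exceptions depend on $\tau_i$ only through its class. Their union over the three possible classes of $i$ is independent of $\tau_i$, and has probability $O(\sqrt{\xi_{i,e}})$. They therefore add $O(k\sqrt{\xi_{i,e}})$ to the expected cost. The same bound covers slots without a pointer.

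Summing, using (9), and including the triangle slots, we get

$$\mathbb E[\mathrm{cost}]\le n\omega_{\rm e}+\frac{kN}{18N'^2}\,\mathbb E\sum_{\mathrm{class}(x)<\mathrm{class}(y)}B(x,y)+O(n\sqrt k).$$

Choose disjoint $X,Y$ with $B(X,Y)=-\|B\|$, and let $Z$ contain the other nodes. For the class orders $(X,Y,Z)$ and $(Z,X,Y)$, the inner sum has average $-\|B\|$. Lemma 4 gives

$$\mathbb E\|B\|=O(nNk^{-1/2}).\tag{11}$$

*Improper Slots Are Visible in $B$:* Let $(i,e)$ be improper with $j=\nu_e(i)$, and let $y=(j,\sigma')$ be any node of $j$. We claim that $B(x,y)\ne0$ for some node $x$ of $i$.

Assume that $i$ lies in the lower layer of $e$; otherwise exchange rows and columns. Write $\phi_{i,e}(\sigma')=(\beta,h')$. For $x=(i,(\beta,h))$, the digit of $W(x,y)$ at $10^e$ is $M(h,h')\ne0$.

If $j$ has no pointer of color $e$ to $i$, that digit of $W(y,x)$ is zero. Otherwise $j$ lies in the same layer as $i$. The digit is then zero, or lies in the row of $M$ given by the second component of $\sigma'$. Choose $h$ to be another row. The entries of $M$ are distinct, so the claim follows.

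*Counting:* Call an index *heavy* if more than $k^{1/3}$ pointers end at it. There are $O(nk^{-1/3})$ heavy indices. Let $Y$ be the set of their nodes. Each pointer contributes total weight at least $N$, and each index has outgoing weight $O(N)$. Since $B(Y^c,Y)\le\|B\|$, at most $\|B\|/N+O(nk^{-1/3})$ pointers end at heavy indices.

Suppose that $z$ improper pointers end at an index that is not heavy. They come from at least $z/s$ different indices. By the claim, each of its $3N'$ nodes $y$ satisfies

$$\|B(\cdot,y)\|_2\ge\sqrt{z/s}\ge z\,s^{-1/2}k^{-1/6}.$$

On the other hand, Khintchine's inequality $\|a\|_2\le\sqrt2\,\mathbb E|\sum_x\epsilon_xa_x|$, for independent uniform signs $\epsilon_x$, gives

$$\sum_y\|B(\cdot,y)\|_2\le\sqrt2\max_{\epsilon,\epsilon'}\sum_{x,y}\epsilon_x\epsilon'_yB(x,y)\le8\sqrt2\,\|B\|.$$

For the last step, split the sum into four rectangles by sign. By antisymmetry, each satisfies $B(X,Y)=B(X\setminus Y,Y)+B(X\cap Y,Y\setminus X)$.

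So $O(k^{1/6}\|B\|/N)$ improper pointers end at indices that are not heavy. With (11),

$$\mathbb E[\text{number of improper edge slots}]=O(nk^{-1/3}).\tag{12}$$

#### 9) Most Triangle Slots Are Proper

Now use schedules whose classes depend only on the index. Average each schedule with its reverse, which negates the classes and reverses the tie-breaking order.

An index $i$ cannot precede a nonempty set $I$ in both orders. So an edge slot has average cost at most $\lambda_e(1+a_\emptyset)/2$. By (8), the edge slots cost at most $n\omega_{\rm e}+O(n/k)$ in total.

For a triple $T$ with one vertex in each layer, and for $i\in T$, put

$$\rho_i(T)=\sum_{c:\,T(i,c)=T}2^c.$$

Let $\bar\rho(T)$ be the mean of the three values, and call $T$ *balanced* if they are equal. By uniqueness of binary expansions, every slot with a balanced $T(i,c)$ is proper.

Suppose that another member of $T(i,c)$ precedes $i$. By (10), the slot then has expected cost $O(\sqrt{\xi_{i,e}}+\sqrt{\xi_{i,e'}})$, where $e,e'$ are its edge colors. The middle vertex of $T$, denoted $\mathrm{mid}$, is first in neither order. By (9) and (12), the average cost of all triangle slots is therefore at most

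$$\frac12\,\mathbb E\sum_T\big(3\bar\rho(T)-\rho_{\mathrm{mid}}(T)\big)+O(nk^{-1/3}).$$

Since $\mathbb E\sum_T\bar\rho(T)\le n(\omega-\omega_{\rm e})$, Lemma 4 gives

$$\mathbb E\sum_T\big(\rho_{\mathrm{mid}}(T)-\bar\rho(T)\big)\le O(nk^{-1/3}).\tag{13}$$

By averaging, this also holds for randomized schedules.

Take a maximal family of vertex-disjoint unbalanced triples. In each, choose a vertex with the largest $\rho_i(T)$. Give the other two vertices independent uniform classes in $\{-1,0,1\}$, and give the chosen vertex their sum modulo 3. Do this independently for each triple of the family. Give all remaining indices independent uniform classes.

Within a triple of the family, the classes are pairwise independent. Every triple outside the family therefore has independent uniform classes, and contributes zero to (13).

For a triple of the family, the chosen vertex is in the middle with the following conditional probabilities:

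| Classes of the other two vertices | Ordered cases | Probability |
|---|---|---|
| both zero | 1 | $1/3$ |
| exactly one zero | 4 | $1/2$ |
| nonzero and opposite | 2 | $1$ |
| nonzero and equal | 2 | $0$ |

Its overall probability is $13/27$, and each other vertex has probability $7/27$. The values $\rho_i(T)$ are integers and are not all equal. So the triple contributes

$$\frac29\Big(\max_i\rho_i(T)-\bar\rho(T)\Big)\ge\frac2{27}.$$

By (13), the family has expected size $O(nk^{-1/3})$. Proper pointers are mutual, so each vertex lies in $O(1)$ triples of positive weight. By maximality, the expected number of unbalanced triples is also $O(nk^{-1/3})$.

Together with (12), this shows that the expected defect is $O(k^{-1/3})$, and some realization has defect at most this value. All constants are computable from $\mathcal M$. We can therefore fix $k$ large enough for the earlier estimates, and so large that this defect is below $\gamma$. By Lemma 2, $\mathcal M$ halts. This proves the second part. ∎
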